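\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\im}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Elementary Proof that the Demmler-Reinsch Basis Asymptotically Diagonalises Stationary Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Covariance matrices of stationary processes are studied in the Demmler-Reinsch basis of natural splines with equidistant knots. The estimators of Krivobokova, Serra, Rosales and Klockmann rest on the result that these matrices are nearly diagonal. An elementary proof of this result is given, for every penalty order and uniformly over the matrix entries. Each basis vector is written as a combination of shifts of a single one-sided cosine, with total weight $O(n^{-1/2})$. Neither eigenfunctions of a boundary value problem nor finite element estimates are needed, and the logarithmic factors in the original rates disappear.
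\end{abstract}

\section{Introduction}\label{sec:introduction}

Suppose that a smooth function is observed at the points $t_k=(k-1)/(n-1)$, $k=1,\ldots,n$, with additive stationary noise whose covariance matrix and spectral density are
\begin{equation}\label{eq:model}
\bm R=(r_{|k-l|})_{k,l=1}^n,\qquad \rho(x)=r_0+2\sum_{k=1}^\infty r_k\cos(kx).
\end{equation}
When the function is estimated by a smoothing spline of degree $2q-1$, the likelihood involves both $\bm R$ and the roughness penalty. The Demmler-Reinsch basis \cite{DR} diagonalises the penalty by definition. The key theoretical result of Krivobokova, Serra, Rosales and Klockmann \cite[Lemma~1]{KSRK} states that it nearly diagonalises $\bm R$ as well.

For a basis of cosines such a statement follows by direct calculation, because a convolution maps a cosine to a multiple of itself and only the ends of the sample cause an error; see \cite[Lemma~1]{KK} for the discrete cosine transform. The difficulty is that for $q\geq2$ the Demmler-Reinsch basis is not explicit.

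The proof in \cite{KSRK}, which is the only one we know of, passes to a continuous problem. It uses formulas of Rosales for the eigenfunctions of a boundary value problem of order $2q$, and compares the splines with these eigenfunctions by means of finite element and quadrature estimates of Fix and Utreras. Besides its prerequisites, this route has a limitation. The comparison is needed for all indices up to $n$, but it is not uniform in the index; see Section~\ref{sec:example}.

Eigenvector asymptotics that are uniform in the index are known for Toeplitz band matrices whose symbol has a single minimum and a single maximum, both non-degenerate; see \cite{BGM} and the survey \cite{BBGM}. They do not apply here, since the symbol of the penalty has a zero of order $2q$. We do borrow one step from this literature: the shifted symbol is divided by $\cos x-\cos\theta$ and the positive quotient is factorised.

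In this paper we stay with the finite problem and do not approximate the basis vectors. Instead we apply to each of them a filter that removes its dominant frequency, and show that the output is small. One integration by parts, in the spirit of Rellich's identity \cite{Rellich}, bounds the output in $\ell^2$. An orthogonality relation turns this into a bound in $\ell^1$, and the calculation for cosines then finishes the proof. All indices are treated alike. The external tools are basic Fourier analysis and Cauchy's interlacing theorem, together with the classical sign pattern of the basis, which serves only to identify the entries that vanish.

The passage from $\ell^2$ to $\ell^1$ is related to \cite[Theorem~1.7]{BMS}, where the residuals of optimal polynomial approximants are bounded in $\ell^1$ for a fixed polynomial with simple zeros. We need a bound that is uniform in the zeros, and obtain it by multiplying the residuals for a single zero given in \cite[Example~2.3]{BMS}.

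Section~\ref{sec:result} states the result and the lemma behind it, Section~\ref{sec:example} works out the case of linear splines, and Section~\ref{sec:conclusions} concludes. The proofs are given in the Appendix.

\section{Diagonalisation of the Covariance Matrix}\label{sec:result}

Let $q\in\mathbb N$ and $n>q$. The Demmler-Reinsch basis consists of natural splines $\phi_{q,1},\ldots,\phi_{q,n}$ of degree $2q-1$ with knots $t_1,\ldots,t_n$ such that
\[
\sum_{k=1}^n\phi_{q,i}(t_k)\phi_{q,j}(t_k)=\delta_{i,j},\qquad
\int_0^1\phi_{q,i}^{(q)}(t)\phi_{q,j}^{(q)}(t)\,dt=\eta_{q,j}\delta_{i,j},
\]
where $0=\eta_{q,1}=\cdots=\eta_{q,q}<\eta_{q,q+1}\leq\cdots\leq\eta_{q,n}$. Write $\bm\Phi_q=\{\phi_{q,j}(t_k)\}_{k,j=1}^n$.

The H\"older space $\mathcal C^{\gamma,\alpha}$, with $\gamma\in\mathbb N$ and $0<\alpha\leq1$, contains the functions whose $\gamma$-th derivative is H\"older continuous with exponent $\alpha$. Functions in the Sobolev ball $\mathcal W_\beta(M)$ have a weak $\beta$-th derivative of $L_2$-norm at most $M$. Both notions refer to $\rho$ as a $2\pi$-periodic function, as is required for the decay of the $r_k$ used in \cite{KSRK}.

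\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} with $\sum_k|r_k|<\infty$, and put
\[
E_{i,j}=\{\bm\Phi_q^T\bm R\bm\Phi_q\}_{i,j}-\rho(\pi t_j)\delta_{i,j},\qquad i,j=q+1,\ldots,n.
\]
Then $E_{i,j}=0$ whenever $|i-j|$ is odd. Moreover, with a constant $c_q$ that depends only on $q$,
\begin{equation}\label{eq:bound}
\max_{i,j}|E_{i,j}|\leq c_q\sum_{k=1}^\infty\min(k/n,1)\,|r_k|.
\end{equation}
In particular, the following rates hold uniformly in $i$ and $j$.
\begin{itemize}
\item[(i)] For $\rho\in\mathcal C^{\gamma,\alpha}$ we have $E_{i,j}=O(n^{1-\gamma-\alpha})$ if $1<\gamma+\alpha<2$, and $E_{i,j}=O(n^{-1})$ if $\gamma+\alpha\geq2$.
\item[(ii)] For $\rho\in\mathcal W_\beta(M)$ with $\beta=2,3,\ldots$ we have $E_{i,j}=O(n^{-1})$.
\end{itemize}
\end{theorem}

This contains Lemma~1 of \cite{KSRK}, where the rates carry an additional factor $\log n$ for $\gamma+\alpha\leq2$ and for $\beta=2$.

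The theorem follows from an exact representation of the columns of $\bm\Phi_q$. Regard the $j$-th column as a sequence on $\mathbb Z$, by setting $v_j(k)=\phi_{q,j}(t_{k+1})$ for $0\leq k<n$ and $v_j(k)=0$ otherwise. Define the one-sided cosine
\[
w_\theta(k)=\cos\{(k+1/2)\theta\}\,\mathbb I\{k\geq0\},\qquad k\in\mathbb Z.
\]

\begin{lemma}\label{lemma:rep}
For each $j=q+1,\ldots,n$ there are a frequency $\theta_j=\pi t_j+O(n^{-1})$ and real weights $a_{j,0},\ldots,a_{j,n}$ such that
\[
v_j(k)=\sum_{l=0}^na_{j,l}\,w_{\theta_j}(k-l)\quad\text{for all }k\in\mathbb Z,
\qquad\text{and}\qquad
\sum_{l=0}^n|a_{j,l}|=O(n^{-1/2}).
\]
The implied constants depend only on $q$.
\end{lemma}

At lag $k$, a one-sided cosine behaves like a full cosine except at $2k$ places. The lemma therefore shows that lag $k$ contributes $O(k|r_k|/n)$ to the error, which explains \eqref{eq:bound}. Lemma~\ref{lemma:rep} is proved in \ref{app:basis}--\ref{app:lemma} and Theorem~\ref{thm:main} in \ref{app:theorem}.

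\section{Linear Splines}\label{sec:example}

The case $q=1$ is explicit and serves as an illustration; it is not used in the proofs. Here $\theta_j=\pi(j-1)/n$ and $v_j(k)=(2/n)^{1/2}\cos\{(k+1/2)\theta_j\}$ for $0\leq k<n$ and $j\geq2$. Lemma~\ref{lemma:rep} holds with two non-zero weights: $a_{j,0}=(2/n)^{1/2}$ switches the cosine on and $a_{j,n}=(-1)^ja_{j,0}$ switches it off. If $r_k=0$ for $k\geq2$, then
\[
E_{i,j}=-\frac{4r_1}{n}\cos(\theta_i/2)\cos(\theta_j/2)\qquad\text{for }i\neq j\text{ with }|i-j|\text{ even}.
\]
Hence no amount of smoothness improves the rate $n^{-1}$ in general.

The same case shows why we avoid the continuous problem, whose eigenfunctions are $\psi_{1,j}(t)=\sqrt2\cos\{\pi(j-1)t\}$. For $j=n$,
\[
\sqrt n\,\phi_{1,n}(t_{k+1})=\sqrt2\,(-1)^k\sin\{\pi(k+1/2)/n\},\qquad
\psi_{1,n}(t_{k+1})=\sqrt2\,(-1)^k.
\]
The first function has a sine envelope and the second does not. Thus the estimate $\|\sqrt n\,\phi_{q,j}-\psi_{q,j}\|_{L_2}=O(n^{-1})$ quoted in \cite[Appendix~A.1]{KSRK} cannot hold uniformly in $j$.

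\section{Conclusions}\label{sec:conclusions}

The asymptotic diagonalisation needs just one quantitative property of the Demmler-Reinsch basis: each vector is a combination of shifted one-sided cosines of nearly the expected frequency, with total weight $O(n^{-1/2})$. This can be proved without computing the shape of the vectors near the boundary. The smoothness of $\rho$ enters only through the sum in \eqref{eq:bound}, so that H\"older and Sobolev classes are covered by one inequality.

\appendix
\section{Auxiliary Results}\label{app}

Throughout, $z=e^{\im x}$ and $\langle A,B\rangle=(2\pi)^{-1}\int_{-\pi}^\pi A\overline B\,dx$. For a power series $A$ in $z$ and $p=1,2$, let $\|A\|_p$ be the $\ell^p$-norm of its \emph{coefficients}. Thus $\|A\|_2^2=\langle A,A\rangle$ and $\|AB\|_p\leq\|A\|_1\|B\|_p$. Implied constants depend only on $q$, except in the final paragraph.

\subsection{Demmler-Reinsch Basis in the Frequency Domain}\label{app:basis}

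Put $V_j(z)=\sum_kv_j(k)z^k$ and $\lambda_j=(n-1)^{1-2q}\eta_{q,j}$. Let $s_j(y)=\phi_{q,j}\{y/(n-1)\}$, continued as a natural spline to the real line. Then $s_j^{(q)}$ vanishes outside $[0,n-1]$, and $s_j^{(2q-1)}$ is a step function. Denote its jump at $k$ by $(-1)^qJ_j(k)$. Integration by parts gives $\int s_j^{(q)}h^{(q)}=\sum_kJ_j(k)h(k)$ for any $h$ with a locally integrable $q$-th derivative. The choices $h=s_1,\ldots,s_n$ show that $J_j=\lambda_jv_j$, and the choice $h(y)=e^{\im xy}$ then gives
\[
(\im x)^q\int s_j^{(q)}(y)e^{\im xy}\,dy=\lambda_jV_j(e^{\im x}).
\]
For $j>q$ it follows that $V_j$ vanishes to order at least $q$ at $z=1$. By counting dimensions, $V_{q+1},\ldots,V_n$ is an orthonormal basis of
\[
\mathcal V=\{\text{complex polynomials of degree}<n\text{ that are divisible by }(1-z)^q\}.
\]
Plancherel's theorem, applied to $\int s_i^{(q)}s_j^{(q)}=\lambda_j\delta_{i,j}$, yields for $i,j>q$
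\[
\langle\tilde gV_i,V_j\rangle=\delta_{i,j}/\lambda_j,\qquad \tilde g(x)=\sum_{m\in\mathbb Z}(x+2\pi m)^{-2q}.
\]

The function $\tilde g$ is familiar from cardinal spline interpolation \cite{Schoenberg}. It is a polynomial of degree $q$ with non-negative coefficients in
\[
u=\cot^2(x/2)=|1+z|^2/|1-z|^2.
\]
Indeed, for $q=1$ it equals $(1+u)/4$. Passing from $q$ to $q+1$ amounts, up to a positive factor, to differentiating twice in $x$, and $(u^k)''=k(1+u)\{(2k-1)u^{k-1}+(2k+1)u^k\}/2$.

Remove the constant term by setting $g(x)=\tilde g(x)-\tilde g(\pi)=G(u)$, so that $G(0)=0$. The function $g$ is even and decreases strictly from $\infty$ to $0$ on $(0,\pi]$. The numbers $\mu_j=\langle gV_j,V_j\rangle=1/\lambda_j-\tilde g(\pi)$ are positive and non-increasing in $j>q$, and
\begin{equation}\label{eq:eigen}
\langle(g-\mu_j)V_j,W\rangle=0\qquad\text{for all }W\in\mathcal V.
\end{equation}
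We define $\theta_j\in(0,\pi)$ by $g(\theta_j)=\mu_j$.

To locate $\theta_j$, note that $|W|^2$ and $g|W|^2$ are trigonometric polynomials of degree less than $n$ when $W\in\mathcal V$. Their means therefore equal their averages over the $n$ points $x_l=(-1)^l\pi(l-1/2)/n$, $l=1,\ldots,n$, which are equally spaced modulo $2\pi$. Hence $\mu_{q+1},\ldots,\mu_n$ are the eigenvalues of the compression of $\operatorname{diag}\{g(x_1),\ldots,g(x_n)\}$ to a subspace of codimension $q$. Cauchy's interlacing theorem gives $g(x_j)\leq\mu_j\leq g(x_{j-q})$, that is,
\begin{equation}\label{eq:theta}
\pi(j-q-1/2)/n\leq\theta_j\leq\pi(j-1/2)/n,\qquad\text{so that}\quad\theta_j=\pi t_j+O(n^{-1}).
\end{equation}

\subsection{Integral Identities}\label{app:identities}

Fix $j>q$, omit it from the notation, and put $d=q-1$. The filtered basis vector is
\[
U(z)=\frac{1-2z\cos\theta+z^2}{2\cos(\theta/2)\,(1-z)}\,V(z).
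\]
It is a real polynomial of degree at most $n$, divisible by $(1-z)^d$. Since
\[
\sum_{k\geq0}w_\theta(k)z^k=\frac{\cos(\theta/2)\,(1-z)}{1-2z\cos\theta+z^2}
\]
as power series, the representation in Lemma~\ref{lemma:rep} holds with the coefficients of $2U$ as weights. In view of \eqref{eq:theta}, it remains to prove that $\|U\|_1=O(n^{-1/2})$.

Let $u_0=\cot^2(\theta/2)$, so that $\mu=G(u_0)$, and define the polynomial $P$ by
\begin{equation}\label{eq:P}
\frac{g}{\mu}-1=\Big(\frac{u}{u_0}-1\Big)P(u)=\frac{2(\cos x-\cos\theta)}{\cos^2(\theta/2)\,|1-z|^2}\,P(u).
\end{equation}
Dividing each $u^k-u_0^k$ by $u-u_0$ shows that $P$ has degree $d$ and positive coefficients, and $G(0)=0$ gives $P(0)=1$. As $1-2z\cos\theta+z^2=2z(\cos x-\cos\theta)$, the product $(g-\mu)V\overline W$ is a non-zero constant times $PU\overline Z$, where $Z=zW/(1-z)$. Thus \eqref{eq:eigen} becomes
\begin{equation}\label{eq:orth}
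\langle PU,Z\rangle=0\qquad\text{for all }Z\text{ of degree}<n\text{ that are divisible by }z(1-z)^d.
\end{equation}

Next, use \eqref{eq:eigen} with
\[
W(z)=(1-z^2)V'(z)+(n-1)zV(z).
\]
This polynomial lies in $\mathcal V$, because the terms in $z^n$ cancel and $1-z^2$ restores the zero lost by differentiation. On the circle, $\operatorname{Re}(V\overline W)=-\sin x\,\partial_x|V|^2+(n-1)\cos x\,|V|^2$. Take real parts in \eqref{eq:eigen} and integrate by parts. There are no boundary terms, since $(g-\mu)|V|^2\sin x$ is a trigonometric polynomial, and we get
\[
n\,\langle(g-\mu)\cos x\;V,V\rangle=-\langle g'\sin x\;V,V\rangle.
\]
On the left we may replace $\cos x$ by $\cos x-\cos\theta$, as $\langle(g-\mu)V,V\rangle=0$. By \eqref{eq:P}, the left side is then $2n\mu\langle PU,U\rangle$. The right side is at most $2q\mu$, because $-g'\sin x=2uG'(u)\leq2qG(u)$. Hence
\begin{equation}\label{eq:energy}
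\langle PU,U\rangle\leq q/n.
\end{equation}

\subsection{Proof of Lemma~\ref{lemma:rep}}\label{app:lemma}

We first factorise $P$. Products below run over $l=1,\ldots,d$; for $q=1$ they are empty and equal to $1$. If $d\geq1$ and $|\arg u|<\pi/d$, then the terms of $P(u)$ lie in a sector of opening less than $\pi$, so $P(u)\neq0$. Therefore $P(u)=\prod_l(1+\tau_l^2u)$, where the family $(\tau_l)$ is closed under conjugation and $|\arg\tau_l|\leq\pi/2-\pi/(2d)$. In particular, $\operatorname{Re}\tau_l\geq|\tau_l|/d>0$. Set
\[
H(z)=\prod_l\Big(1+\tau_l\,\frac{1+z}{1-z}\Big)=\prod_l\frac{(1+\tau_l)(1-\zeta_lz)}{1-z},\qquad \zeta_l=\frac{1-\tau_l}{1+\tau_l}.
\]
Then $|H|^2=P(u)$ on the circle, since $(1+z)/(1-z)=\im\cot(x/2)$. We have $|1-\zeta_l|=2|\tau_l|/|1+\tau_l|$ and $1-|\zeta_l|\geq(1-|\zeta_l|^2)/2=2\operatorname{Re}\tau_l/|1+\tau_l|^2$, so the geometric series gives
\begin{equation}\label{eq:H}
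\|1/H\|_1\leq\prod_l\frac1{|1+\tau_l|}\Big(1+\frac{|1-\zeta_l|}{1-|\zeta_l|}\Big)
\leq\prod_l\Big(1+\frac{|\tau_l|}{\operatorname{Re}\tau_l}\Big)\leq q^d.
\end{equation}

We also need a polynomial substitute $Q$ for $1/H$. With $L=\lfloor n/q\rfloor\geq n/(2q)$, let
\[
F(z)=\prod_l\Big\{1-\frac1L\sum_{k=1}^L(\zeta_lz)^k\Big\},\qquad Q=F/H.
\]
The $l$-th factor of $F$ is divisible by $1-\zeta_lz$. Hence $Q$ is a polynomial of degree at most $dL<n$, divisible by $(1-z)^d$, with $Q(0)=1/H(0)$. Each average in $F$ has $\ell^1$-norm at most $1$ and $\ell^2$-norm at most $L^{-1/2}$. Expanding the product gives
\begin{equation}\label{eq:F}
\|F\|_1\leq2^d,\qquad\|F-1\|_2\leq2^dL^{-1/2}=O(n^{-1/2}).
\end{equation}

Now we remove from $U$ one term for each end of the sample. Write $A^*(z)=z^nA(1/z)$ for the reversal of a polynomial of degree at most $n$. Reversal preserves divisibility by $(1-z)^d$, and it preserves $\langle HA,HB\rangle$ because $|H|^2$ is even in $x$. Let $b_0$ and $b_1$ be the constant terms of the polynomials $HU$ and $HU^*$. By \eqref{eq:energy}, both are at most $\|HU\|_2\leq(q/n)^{1/2}$ in modulus. Define $Z$ by
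\[
U=b_0Q+b_1Q^*+Z.
\]
Since $Q^*(0)=0$, we have $Z(0)=Z^*(0)=0$. So \eqref{eq:orth} applies to $Z$ and gives
\[
0=\langle HU,HZ\rangle=b_0\langle F,HZ\rangle+b_1\langle F,HZ^*\rangle+\|HZ\|_2^2.
\]
Here $F$ may be replaced by $F-1$, because $HZ$ and $HZ^*$ have no constant term. The Cauchy-Schwarz inequality and \eqref{eq:F} yield
\[
\|HZ\|_2\leq(|b_0|+|b_1|)\,\|F-1\|_2=O(n^{-1}).
\]
As $HZ$ is a polynomial of degree less than $n$, it follows that $\|HZ\|_1\leq n^{1/2}\|HZ\|_2=O(n^{-1/2})$. Finally, by \eqref{eq:H} and \eqref{eq:F},
\[
\|U\|_1\leq\|1/H\|_1\big\{(|b_0|+|b_1|)\|F\|_1+\|HZ\|_1\big\}=O(n^{-1/2}),
\]
which proves the lemma.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

Fix $i,j>q$. For $k\geq1$ put $\Gamma_k=\sum_mv_i(m)\{v_j(m+k)+v_j(m-k)\}$. By \eqref{eq:model},
\[
E_{i,j}=\sum_{k=1}^\infty r_k\{\Gamma_k-2\cos(k\pi t_j)\delta_{i,j}\}.
\]
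The operator $(D_kh)(m)=h(m+k)+h(m-k)-2\cos(k\theta_j)h(m)$ commutes with shifts and annihilates cosines of frequency $\theta_j$. Hence $D_kw_{\theta_j}$ vanishes outside $-k\leq m<k$ and is bounded by $1$ in modulus. Lemma~\ref{lemma:rep} now gives $\sum_m|(D_kv_j)(m)|=O(kn^{-1/2})$, and also $\max_m|v_i(m)|=O(n^{-1/2})$. Therefore
\[
\Gamma_k-2\cos(k\theta_j)\delta_{i,j}=\sum_mv_i(m)(D_kv_j)(m)=O(k/n).
\]
Replacing $\theta_j$ by $\pi t_j$ adds another $O(k/n)$. For $k>n$ we use $\Gamma_k=0$ instead. This proves \eqref{eq:bound}.

Demmler and Reinsch \cite{DR} showed that $\eta_{q,q+1}<\cdots<\eta_{q,n}$ and that, for $j>q$, the $j$-th column of $\bm\Phi_q$ has exactly $j-1$ sign changes. The first fact and the symmetry of the knots make this column symmetric or antisymmetric. The second makes it symmetric precisely when $j$ is odd; see also \cite{HLTY} for the cubic case. Since $\bm R$ commutes with the reversal of coordinates, $E_{i,j}=0$ when $|i-j|$ is odd.

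If $\rho\in\mathcal C^{\gamma,\alpha}$, then $r_k=O(k^{-\gamma-\alpha})$ by the usual bound on Fourier coefficients \cite[Chapter~II]{Zygmund}. For $1<\gamma+\alpha<2$ the sum in \eqref{eq:bound} is thus $O(n^{1-\gamma-\alpha})$. In all other cases of (i) and (ii), $\rho''$ is square integrable, so that
\[
\sum_{k\geq1}k|r_k|\leq\Big(\sum_{k\geq1}k^{-2}\Big)^{1/2}\Big(\sum_{k\geq1}k^4r_k^2\Big)^{1/2}<\infty
\]
and the sum in \eqref{eq:bound} is $O(n^{-1})$. The constants depend only on $q$, the smoothness exponents, and the H\"older constant or $M$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{DR}
A.~Demmler, C.~Reinsch, Oscillation matrices with spline smoothing, Numerische Mathematik 24 (1975) 375--382.

\bibitem{KSRK}
T.~Krivobokova, P.~Serra, F.~Rosales, K.~Klockmann, Joint non-parametric estimation of mean and auto-covariances for Gaussian processes, arXiv:1812.06948.

\bibitem{KK}
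K.~Klockmann, T.~Krivobokova, Efficient nonparametric estimation of Toeplitz covariance matrices, arXiv:2303.10018.

\bibitem{BGM}
A.~B\"ottcher, S.~M. Grudsky, E.~A. Maksimenko, On the structure of the eigenvectors of large Hermitian Toeplitz band matrices, Operator Theory: Advances and Applications 210 (2010) 15--36.

\bibitem{BBGM}
A.~B\"ottcher, J.~M. Bogoya, S.~M. Grudsky, E.~A. Maximenko, Asymptotics of eigenvalues and eigenvectors of Toeplitz matrices, Sbornik: Mathematics 208 (2017) 1578--1601.

\bibitem{Rellich}
F.~Rellich, Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral, Mathematische Zeitschrift 46 (1940) 635--636.

\bibitem{BMS}
C.~B\'en\'eteau, M.~Manolaki, D.~Seco, Boundary behavior of optimal polynomial approximants, arXiv:1901.00694.

\bibitem{Schoenberg}
I.~J. Schoenberg, Cardinal Spline Interpolation, SIAM, Philadelphia, 1973.

\bibitem{HLTY}
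S.-H. Huang, J.~C.-H. Lin, S.~Tzeng, T.-L. Yuan, Sturm--Liouville-type parity and oscillation of a cubic spline eigenbasis, arXiv:2608.29781.

\bibitem{Zygmund}
A.~Zygmund, Trigonometric Series, 3rd Edition, Cambridge University Press, 2002.

\end{thebibliography}

\end{document}
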